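# The Time–Accuracy Trade-off of Multi-Mode Outlier Robust Tensor Ring Recovery: Algorithms and Matching Low-Degree Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor of side $d$ and low tensor ring rank is observed in Gaussian noise of variance $\sigma^2$, and whole fibers in $m$ of its modes are corrupted. We study how the attainable squared error per entry depends on running time. We assume that the order, rank and incoherence are bounded, that corrupted fibers cover a small constant fraction of each slice, and that the outliers are arbitrary but independent of the noise. We attain error $O(\sigma^2d^{-1/2})$ in polynomial time for every $m$, and error $O(\sigma^2d^{-1})$ for $m\le2$. For $m\ge3$ and $1/2<\beta\le1$, we attain error $O(\sigma^2d^{-\beta})$ in time $\exp(O(d^{(m-1)\beta}))$. We prove a matching lower bound for polynomial tests: for any $\eta>0$, degree $d^{(m-1)\beta-\eta}$ does not suffice to separate signals at this distance. No estimator reaches any $\beta>1$. Under the usual heuristic that degree stands for the logarithm of running time, the cost therefore jumps from polynomial to $\exp(d^{(m-1)/2})$ at $\beta=1/2$, exactly when three or more modes are corrupted.

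## 1 Introduction

Faults in multiway measurements often destroy entire fibers. A hyperspectral cube, for example, may lose rows, columns and spectral tubes at once. Qiu et al. (2024) modeled this by a low-rank tensor ring (TR), dense noise, and one fiber-sparse component for each mode. They proposed a convex estimator and bounded its error.

For side length $d$ and $D$ entries, their bound per entry contains a term of order at least $\sigma^2d/D$ for each corrupted fiber. If a constant fraction of the fibers is corrupted, the bound does not tend to zero. Guarantees for entrywise contamination have the same feature (Shen and Xia 2023). Yet a fiber is corrupted as a unit, and its $d$ entries should help to expose it. This raises two questions.

**Q1:** Can the low-rank tensor be estimated consistently, in polynomial time, when a constant fraction of the fibers is corrupted in every mode?

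**Q2:** What does each level of accuracy cost, and how does the cost depend on the number of corrupted modes?

We answer Q1 affirmatively, and we answer Q2 with algorithms and low-degree lower bounds whose exponents agree. Table 1 summarizes the results.

| Error $O(\sigma^2d^{-\beta})$ | $m\le2$ modes | $m\ge3$ modes |
|---|---|---|
| $\beta\le1/2$ | polynomial time | polynomial time |
| $1/2<\beta\le1$ | polynomial time | time $\exp(O(d^{(m-1)\beta}))$ suffices; tests of degree $d^{(m-1)\beta-\eta}$ fail |
| $\beta>1$ | impossible | impossible |

*Table 1: Squared error per entry. Order, rank and incoherence are bounded, a small constant fraction of each slice is corrupted, and outliers are independent of the noise. Running times omit a factor logarithmic in the signal-to-noise ratio.*

For rows, columns and tubes, error $d^{-1/2}$ takes polynomial time, whereas error $d^{-0.51}$ is beyond polynomial tests of degree $d$. Our contributions are as follows.

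- We give a filtering algorithm that attains every upper bound in Table 1. It needs no initialization, no knowledge of $\sigma$, and no bound on condition numbers or outlier magnitudes (Theorem 1).
- We prove the matching low-degree lower bound for every $m\ge3$ and every $\beta\in(1/2,1]$. It holds already at TR rank one (Theorem 2).
- We show that the trade-off ends at $\beta=1$ (Theorem 3).

## 2 Notations and Preliminaries

Fix an order $K\ge3$, let $d\ge2$, and put $D=d^K$. Elements $u\in[d]^K$ are *cells*. A *mode-$k$ fiber* is obtained by fixing all coordinates except the $k$th, and a *slice* by fixing one coordinate. We write $X_{(k)}$ for the mode-$k$ unfolding, $\times_k$ for the mode product, $\circ$ for the entrywise product, and $\|\cdot\|$ for the Frobenius norm. We set
$$\|X\|_\flat=\max_k\|X_{(k)}\|_{\rm op}\le\|X\|.$$
Constants $c,C>0$ may change between lines and depend only on $K$ unless stated otherwise.

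**Definition 1** (TR decomposition; Zhao et al. 2016). A tensor has TR rank at most $r$ if $T(i_1,\dots,i_K)=\operatorname{tr}\big(G_1(i_1)\cdots G_K(i_K)\big)$ for some $r\times r$ matrices $G_k(i)$.

**Definition 2** (Incoherence). A tensor $T$ is *$\nu$-incoherent* if, for every $k$, the orthogonal projector onto the column space of $T_{(k)}$ has diagonal entries at most $\nu/d$.

Taking traces gives $\operatorname{rank}T_{(k)}\le\nu$. A tensor of TR rank $r$ has $\operatorname{rank}T_{(k)}\le r^2$, so one may take $\nu=\mu r^2$, where $\mu$ is the usual incoherence parameter.

**Definition 3** (Mask). Let $\mathcal F$ be the set of fibers of modes $1,\dots,m$. A *mask* is obtained by deleting some fibers of $\mathcal F$. It equals $0$ on their union and $1$ elsewhere.

There are at most $2^{mD/d}$ masks, and products of masks are masks. The indicator of a union of fibers of a single mode $k\le m$ is also a mask.

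The following two lemmas are proved in Appendix A.1.

**Lemma 1.** *Let $T,T'$ be $2\nu$-incoherent, and let $U$ contain at most a fraction $\alpha$ of each slice. Then*
$$\|\mathbf 1_U\circ(T-T')\|^2\le K\alpha(2\nu)^{K-1}\|T-T'\|^2.$$

For a tensor $X$, let $V_k$ minimize $\|(I-V)X_{(k)}\|_{\rm op}$ subject to $0\preceq V\preceq I$ and $V_{ii}\le\nu/d$. Let $\hat P_k$ project onto the eigenvectors of $V_k$ with eigenvalue at least $1/2$. Define $\Pi(X)=X\times_1\hat P_1\cdots\times_K\hat P_K$.

**Lemma 2.** *The tensor $\Pi(X)$ is $2\nu$-incoherent. For every $\nu$-incoherent $T$,*
$$\|\Pi(X)-T\|^2\le10K\nu\|X-T\|_\flat^2.$$

We also use three standard concentration facts (Vershynin 2018) and Shearer's inequality (Chung et al. 1986).

- **(F1)** A $p\times q$ matrix with independent centered $1$-subgaussian entries has operator norm at most $C(\sqrt p+\sqrt q+t)$ with probability at least $1-4e^{-t^2}$. The same holds for symmetric matrices with such entries on and above the diagonal.
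- **(F2)** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- **(F3)** $|\chi^2_N-N|\le C(\sqrt{Nt}+t)$ with probability at least $1-2e^{-t}$.
- **(F4)** If every projection of $A\subseteq[d]^m$ onto $j\ge1$ coordinates has size at most $M$, then $|A|\le M^{m/j}$.

## 3 Multi-mode Outlier Filtering

We observe
$$Y=T+S+E,\qquad S=S^1+\dots+S^m.\tag{1}$$
The entries of $E$ are i.i.d. $\mathcal N(0,\sigma^2)$, and $S^k$ vanishes outside an unknown set $\Omega_k$ of mode-$k$ fibers. Put $\Omega=\bigcup_k\Omega_k$. We take $2\le m\le K$, since one corrupted mode is a special case of two. If the corrupted modes are unknown, take $m=K$.

**Assumption 1.** $T$ is $\nu$-incoherent, where $1\le\nu\le d$.

A fully corrupted slice cannot be recovered, so we limit corruption slice by slice. Let $\mathcal P$ be the polytope of all $x\in[0,1]^{\mathcal F}$ such that, on every slice, the average of $\sum_{f\ni u}x_f$ over the cells $u$ is at most $\varepsilon$.

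**Assumption 2.** The indicator vector $x^*$ of $\Omega$ lies in $\mathcal P$.

**Assumption 3.** $S$ is independent of $E$. For example, $S$ may be deterministic.

The algorithm calls a *cleaner*. Given a residual $R$ and a mask $w$, a cleaner returns a tensor $H$ and scores $\psi_f\ge0$ for $f\in\mathcal F$. The scores vanish on deleted fibers.

**Energy cleaner.** Let $\hat\sigma^2=\sum_uw_uR_u^2/\sum_uw_u$. Return
$$H=w\circ R,\qquad\psi_f=\Big(\sum_{u\in f}w_u(R_u^2-\hat\sigma^2)\Big)_+.$$

**Block cleaner at scale $n$.** Put $\rho=\min(\lfloor3\nu\rfloor,d)$ and $\theta=c_0\nu^{-2}$, where $c_0>0$ is a small constant. Partition $[d]$ into groups of size between $n$ and $2n$. A *block* $Q$ is a product of one group in each of the first $m$ modes and one index in each remaining mode. Each block has a model class $\mathcal C_Q$.

- For $m=2$, take $n=d$, and let $\mathcal C_Q$ be the matrices of rank at most $\rho$.
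- For $m\ge3$, let $\mathcal C_Q$ be the union of the subspaces
$$\{v\circ X:\ \text{all mode-1 fibers of }X\text{ lie in the column span of }U\}.$$
Here $v$ ranges over the restrictions of masks to $Q$, and $U$ ranges over the matrices with $\rho$ columns and entries in $[-1,1]\cap(\theta/d)\mathbb Z$.

In both cases $\mathcal C_Q$ is a closed union of subspaces and is stable under multiplication by masks. The cleaner takes $H_Q$ to be a nearest point of $\mathcal C_Q$ to $(w\circ R)_Q$, and sets $\psi_f=\sum_{u\in f}H_u^2$. Optimality forces $H=w\circ H$, so deleted fibers have score zero.

**Algorithm.** Given $Y$, $\nu$, $\varepsilon$ and a cleaner, start from $T_0=0$. In round $t$, put $R=Y-T_t$ and proceed as follows.

1. Set $x_1=0$. For $j=1,\dots,J=\lceil|\mathcal F|/\theta^2\rceil$, let $w_j$ delete the fibers with $x_{j,f}\ge\theta$. Run the cleaner on $(R,w_j)$ to obtain $H_j$ and $\psi$. Put $p_j=\psi/\sum_f\psi_f$, or $p_j=0$ if $\psi=0$. Let $x_{j+1}$ be the Euclidean projection of $x_j+\theta p_j$ onto $\mathcal P$.
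2. Select the candidate $H\in\{H_1,\dots,H_J\}$ whose median $\|\cdot\|_\flat$-distance to the candidates is smallest.
3. Set $T_{t+1}=\Pi(T_t+H)$.

As usual, we count singular value decompositions and semidefinite programs of polynomial size as polynomial-time operations.

## 4 Theoretical Recovery Performance

The first theorem answers Q1 and gives the algorithmic half of Q2.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold with $\varepsilon\le c\,\nu^{-K-3}$. In each case below, with probability at least $1-e^{-D/d}$, all iterates satisfy*
$$\frac{\|T_t-T\|^2}{D}\le2^{-t}\frac{\|T\|^2}{D}+\frac{C\nu^4\sigma^2}{n}.\tag{2}$$

1. *For $m=2$, the block cleaner gives (2) with $n=d$, in polynomial time per round.*
2. *For any $m$, under Assumption 3, the energy cleaner gives (2) with $n=\sqrt d$, in polynomial time per round.*
3. *For $m\ge3$ and any integer $n\in[\log d,d]$, the block cleaner gives (2) in time $\exp(C\nu n^{m-1})$ per round.*

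The proof is in Appendix A.2. The first term of (2) is negligible after $O(\log(2+\|T\|/\sigma))$ rounds. If $\sigma=0$, the iterates converge geometrically to $T$. Cases 1 and 3 allow the outliers to depend on the noise.

Taking $n\approx d^\beta$ in case 3 gives error $O(\sigma^2d^{-\beta})$ in time $\exp(O(d^{(m-1)\beta}))$ for bounded $\nu$. At $\beta=1/2$, case 2 reduces this to polynomial time. One might expect an interpolation that saves time for slightly larger $\beta$. The next theorem rules this out for polynomial tests.

**Theorem 2.** *Fix $3\le m\le K$, $\varepsilon\in(0,1)$, $\beta\in(1/2,1]$ and $\eta>0$, and let $\sigma>0$. There are distributions $\mathbb P_0,\mathbb P_1$ of the form (1) with the following properties as $d\to\infty$.*

- *Under $\mathbb P_0$, $T=0$. Under $\mathbb P_1$, every entry of $T$ equals $\sigma d^{-\beta/2}$.*
- *Under both, Assumption 1 holds with $\nu=1$, Assumption 3 holds, and Assumption 2 holds with probability $1-o(1)$.*
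- *Every polynomial $F$ of degree at most $d^{(m-1)\beta-\eta}$ satisfies*
$$|\mathbb E_1F(Y)-\mathbb E_0F(Y)|\le\frac Cd\sqrt{\operatorname{Var}_0F(Y)},\tag{3}$$
*where $C$ depends only on $K,\varepsilon,\beta,\eta$.*

The proof is in Appendices A.3 and A.4. An estimator with squared error per entry below $\sigma^2d^{-\beta}/4$ would distinguish $\mathbb P_0$ from $\mathbb P_1$. Inequality (3) says that no polynomial of the stated degree even weakly separates them.

The proof also explains the jump. The informative monomials correspond to connected collections of cells that meet almost every fiber an even number of times. The number of such collections with $N$ cells is roughly at most
$$\max\big(\sqrt d,\;N^{1/(m-1)}\big)^N,$$
and each has weight about $d^{-\beta N}$. Once $\beta>1/2$, their total weight stays negligible until $N$ approaches $d^{(m-1)\beta}$.

**Theorem 3.** *Fix $\beta>1$ and $\varepsilon\in(0,1)$, and let $\sigma>0$. There are distributions with the first two properties of Theorem 2, and with outliers in mode 1 only, whose total variation distance tends to zero.*

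The proof is in Appendix A.5. Thus the optimal statistical exponent is $1$ for every $m$. The number of corrupted modes affects the cost of reaching it.

## 5 Related Works

Outliers along one mode were studied by Xu, Caramanis, and Sanghavi (2012), Zhou and Feng (2017), and Hu and Work (2020). The noisy bounds of Agarwal, Negahban, and Wainwright (2012), Klopp, Lounici, and Tsybakov (2017), and Qiu et al. (2024) control the low-rank and sparse parts jointly, so they pay for every corrupted entry. Shen and Xia (2023) obtain optimal rates under entrywise Huber contamination, with an error term proportional to the contamination level. Simultaneous row and column corruption appears in robust graph estimation (Acharya et al. 2022), which is the closest precedent for our case $m=2$.

The algorithm borrows several ideas. Score-based filtering is due to Diakonikolas et al. (2016), and its analysis by regret follows Zinkevich (2003) and Hopkins, Li, and Zhang (2020). Alternating cleaning with projection follows Netrapalli et al. (2014). The map $\Pi$ uses a Fantope-type relaxation (Vu et al. 2013), and median selection goes back to Nemirovski and Yudin (1983). Masks are the cylinder intersections of Babai, Nisan, and Szegedy (1992).

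For the low-degree method, see Hopkins (2018) and Kunisky, Wein, and Bandeira (2019). Rush et al. (2022) extended it to two planted distributions. Our proof uses the latent-variable dual certificates of Sohn and Wein (2025), which Skeja et al. (2026) adapted to that setting, and classical moment-matching priors (Lepski, Nemirovski, and Spokoiny 1999). In tensor PCA, by contrast with Table 1, the exponent of the cost rises continuously from zero (Wein, El Alaoui, and Moore 2019).

The closest combinatorial precedent is Dotterrer, Guth, and Kahle (2018). They found a jump in the girth of 2-complexes at face density $d^{-1/2}$ by realizing cycles as surfaces and counting them. We borrow that viewpoint. Our count must also handle all $m\ge3$, repeated cells and a prescribed boundary.

## 6 Conclusions and Discussions

Under Assumptions 1–3, with bounded $\nu$ and small constant $\varepsilon$, multi-mode outliers permit consistent recovery in polynomial time. With at most two corrupted modes, polynomial time reaches the optimal statistical exponent. With three or more, it reaches half of that exponent. Beyond that point, our algorithms and low-degree bounds agree on the cost exponent $(m-1)\beta$.

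**Limitations.** Theorem 2 is unconditional for polynomial tests, but it is only evidence about general algorithms. The low-degree heuristic has counterexamples in other models (Buhai et al. 2025). We have not optimized the dependence on $\nu$, and our results do not address TR ranks comparable to $d$. For $m\ge3$, the best polynomial-time rate without Assumption 3 remains undetermined here.

## References

Acharya, J.; Jain, A.; Kamath, G.; Suresh, A. T.; and Zhang, H. 2022. Robust estimation for random graphs. *COLT*.

Agarwal, A.; Negahban, S.; and Wainwright, M. J. 2012. Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Annals of Statistics*.

Babai, L.; Nisan, N.; and Szegedy, M. 1992. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*.

Buhai, R.-D.; Hsieh, J.-T.; Jain, A.; and Kothari, P. K. 2025. The quasi-polynomial low-degree conjecture is false. *FOCS*.

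Chung, F.; Graham, R.; Frankl, P.; and Shearer, J. 1986. Some intersection theorems for ordered sets and graphs. *JCTA*.

Diakonikolas, I.; Kamath, G.; Kane, D.; Li, J.; Moitra, A.; and Stewart, A. 2016. Robust estimators in high dimensions without the computational intractability. *FOCS*.

Dotterrer, D.; Guth, L.; and Kahle, M. 2018. 2-complexes with large 2-girth. *Discrete & Computational Geometry*.

Hopkins, S. 2018. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University.

Hopkins, S.; Li, J.; and Zhang, F. 2020. Robust and heavy-tailed mean estimation made simple, via regret minimization. *NeurIPS*.

Hu, Y.; and Work, D. B. 2020. Robust tensor recovery with fiber outliers for traffic events. *ACM TKDD*.

Klopp, O.; Lounici, K.; and Tsybakov, A. B. 2017. Robust matrix completion. *PTRF*.

Kunisky, D.; Wein, A. S.; and Bandeira, A. S. 2019. Notes on computational hardness of hypothesis testing. arXiv:1907.11636.

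Lepski, O.; Nemirovski, A.; and Spokoiny, V. 1999. On estimation of the $L_r$ norm of a regression function. *PTRF*.

Nemirovski, A.; and Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Netrapalli, P.; Niranjan, U. N.; Sanghavi, S.; Anandkumar, A.; and Jain, P. 2014. Non-convex robust PCA. *NeurIPS*.

Qiu, Y.; Zhou, G.; Wang, A.; Huang, Z.; and Zhao, Q. 2024. Towards multi-mode outlier robust tensor ring decomposition. *AAAI*.

Rush, C.; Skerman, F.; Wein, A. S.; and Yang, D. 2022. Is it easier to count communities than find them? arXiv:2212.10872.

Shen, Y.; and Xia, D. 2023. Quantile and pseudo-Huber tensor decomposition. arXiv:2309.02698.

Skeja, A.; Gutiérrez Espinoza, D.; Skerman, F.; and Wein, A. S. 2026. Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.

Sohn, Y.; and Wein, A. S. 2025. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

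Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Vu, V. Q.; Cho, J.; Lei, J.; and Rohe, K. 2013. Fantope projection and selection. *NeurIPS*.

Wein, A. S.; El Alaoui, A.; and Moore, C. 2019. The Kikuchi hierarchy and tensor PCA. *FOCS*.

Xu, H.; Caramanis, C.; and Sanghavi, S. 2012. Robust PCA via outlier pursuit. *IEEE Transactions on Information Theory*.

Zhao, Q.; Zhou, G.; Xie, S.; Zhang, L.; and Cichocki, A. 2016. Tensor ring decomposition. arXiv:1606.05535.

Zhou, P.; and Feng, J. 2017. Outlier-robust tensor PCA. *CVPR*.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A: Proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\Delta=T-T'$, and let $P_k,P'_k$ be the projectors of $T,T'$ from Definition 2. Put
$$A_k=\Delta\times_1P_1\cdots\times_{k-1}P_{k-1}\times_k(I-P_k)\quad(k<K),\qquad A_K=\Delta\times_1P_1\cdots\times_{K-1}P_{K-1}.$$
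These tensors are orthogonal and sum to $\Delta$. Since $T\times_k(I-P_k)=0$, the tensor $A_k$ is fixed by $P_l$ for $l<k$ and by $P'_l$ for $l>k$.

Hence each slice $B$ of $A_k$ with fixed $k$th coordinate lies in the range of a projector whose diagonal is at most $(2\nu/d)^{K-1}$. Each squared entry of $B$ is therefore at most $(2\nu/d)^{K-1}\|B\|^2$. Summing over $U$ gives $\|\mathbf 1_U\circ A_k\|^2\le\alpha(2\nu)^{K-1}\|A_k\|^2$. Cauchy–Schwarz over $k$ finishes the proof. ∎

*Proof of Lemma 2.* Since $\hat P_k\preceq2V_k$, the output is $2\nu$-incoherent and $\operatorname{rank}\hat P_k\le2\nu$. Let $\tau=\|X-T\|_\flat$. The projector $P_k$ of $T$ is feasible, so $\|(I-V_k)X_{(k)}\|_{\rm op}\le\tau$.

From $I-\hat P_k\preceq4(I-V_k)^2$ we get $\|(I-\hat P_k)T_{(k)}\|_{\rm op}\le3\tau$. This matrix has rank at most $\nu$. Therefore
$$\|\Pi(X)-T\|^2\le\|\hat P_1(X-T)_{(1)}\|^2+\sum_k\|(I-\hat P_k)T_{(k)}\|^2\le(2+9K)\nu\tau^2.\qquad∎$$

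### A.2 Proof of Theorem 1

Fix a round and write $\Delta=T-T_t$, so that $R=\Delta+S+E$. By Lemma 2, $T_t$ is $2\nu$-incoherent, and all unfoldings of $\Delta$ have rank at most $\rho$.

Let $w^*$ be the mask that deletes $\Omega$, and let $w$ be any of the masks $w_j$. By Markov's inequality, $w\circ w^*$ vanishes on at most a fraction $2\varepsilon/\theta$ of each slice. Choose $c$ small in terms of $c_0$. Then $\varepsilon\le\theta/2$, $\sum_uw_u\ge D/2$, and Lemma 1 gives
$$\|(1-w\circ w^*)\circ\Delta\|^2\le\theta\|\Delta\|^2.\tag{4}$$

**Step 1: The outliers usually carry little of the score.** Projection onto $\mathcal P$ does not increase the distance to $x^*$. Also $\|p_j\|\le1$, and $\langle p_j,x_j\rangle\le\theta$ because deleted fibers have score zero. Thus
$$\|x_{j+1}-x^*\|^2\le\|x_j-x^*\|^2-2\theta\langle p_j,x^*\rangle+3\theta^2.$$
Summing shows that the average of $\langle p_j,x^*\rangle$ is at most $2\theta$. So at least three quarters of the indices $j$ satisfy
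$$\sum_{f\in\Omega}\psi_f\le8\theta\sum_{f\in\mathcal F}\psi_f.\tag{5}$$
Steps 2 and 3 show that (5) implies
$$\|H_j-\Delta\|_\flat^2\le C\Big(\sqrt\theta\,\|\Delta\|^2+\frac{\nu\sigma^2D}{\theta n}\Big),\tag{6}$$
on an event that does not depend on $t$ or $j$. The constant $C$ here does not depend on $c_0$. We drop the index $j$.

**Step 2: The energy cleaner.** Put $h_0=C\sigma\sqrt{D/d}$ and $h_1=C\sigma^2D/\sqrt d$. Condition on $S$. By (F1)–(F3) and a union bound, with probability at least $1-e^{-D/d}$ every mask $b$ satisfies
$$\|b\circ E\|_\flat\le h_0,\qquad|\langle b\circ S,E\rangle|\le h_0\|b\circ S\|,\qquad\Big|\sum_ub_u(E_u^2-\sigma^2)\Big|\le h_1.$$
The first bound gives $|\langle b\circ\Delta,E\rangle|\le\sqrt{3\nu}\,h_0\|\Delta\|$, even though $\Delta$ depends on $E$.

Let $y=\|w\circ S\|^2$ and $\mathrm{en}(b)=\sum_ub_u(R_u^2-\sigma^2)$. For every mask $b\le w$, expanding the square gives
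$$\big|\mathrm{en}(b)-\|b\circ(\Delta+S)\|^2\big|\le\zeta:=2\sqrt{3\nu}\,h_0\|\Delta\|+2h_0\sqrt y+h_1.$$
In particular $|\mathrm{en}(b)|\le\Gamma:=2\|\Delta\|^2+2y+\zeta$. Writing $|b|=\sum_ub_u$, we have
$$\sum_ub_u(R_u^2-\hat\sigma^2)=\mathrm{en}(b)-\frac{|b|}{|w|}\mathrm{en}(w).\tag{7}$$

Apply (7) to $w$ restricted to the mode-$k$ fibers of positive score, and sum over $k$. This gives $\sum_f\psi_f\le2m\Gamma$. Next apply it to $w$ restricted to the fibers of $\Omega_k$. These $m$ masks have total size at most $\varepsilon D$, so
$$\sum_{f\in\Omega}\psi_f\ge\|w\circ(1-w^*)\circ(\Delta+S)\|^2-m\zeta-2\varepsilon\Gamma\ge\frac y2-\theta\|\Delta\|^2-m\zeta-\theta\Gamma.$$
The last inequality uses (4) and $w^*\circ S=0$.

Now (5) yields $y\le C\theta(\|\Delta\|^2+y)+C\zeta$. For small $c_0$, the AM–GM inequality and $h_0^2\le Ch_1$ give
$$y\le C(\theta\|\Delta\|^2+\nu h_1/\theta).$$
Since $H-\Delta=-(1-w)\circ\Delta+w\circ S+w\circ E$, we obtain (6) with $n=\sqrt d$.

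**Step 3: The block cleaner.** Let $z_Q=\sup\{\langle E_Q,A\rangle:A\in\mathcal C_Q,\ \|A\|\le1\}$. We claim that $\mathbb Ez_Q^2\le C\nu\sigma^2n^{m-1}$.

For $m=2$, this follows from $z_Q\le\sqrt\rho\,\|E_Q\|_{\rm op}$ and (F1). For $m\ge3$, the number of subspaces in $\mathcal C_Q$ is at most
$$2^{m(2n)^{m-1}}(2d/\theta+1)^{2n\rho}\le\exp(C'\nu n^{m-1}),$$
because $n\ge\log d$ and $\nu\le d$. Each has dimension at most $\rho(2n)^{m-1}$, so (F2) and a union bound prove the claim. Here $C'\le C\log(1/c_0)$. This logarithmic factor enters only the noise term and is absorbed below. Solving one least squares problem per subspace gives the stated running time.

There are at most $D/n^m$ blocks, and $(\sum_Qz_Q^2)^{1/2}$ is $1$-Lipschitz in $E$. By (F2), with probability at least $1-e^{-D/d}$ it is at most $h$, where
$$h^2=C\log(1/c_0)\,\nu\sigma^2D/n.$$

There is a tensor $\tilde\Delta$ with $\tilde\Delta_Q\in\mathcal C_Q$ for all $Q$ and $\|\tilde\Delta-\Delta\|\le\theta\|\Delta\|$. For $m=2$, take $\Delta$ itself. For $m\ge3$, round an orthonormal basis of the mode-1 column space of each $\Delta_Q$ to the grid, padding with zero columns. Rounding changes the basis by at most $\theta$ in operator norm.

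Put $M=w\circ R$ and $A=w\circ w^*\circ\tilde\Delta$. Then $A_Q\in\mathcal C_Q$, $\|A\|\le2\|\Delta\|$, and $\|A-\Delta\|\le2\sqrt\theta\|\Delta\|$ by (4).

Write $1-w^*=v_1+\dots+v_m$, where $v_k$ indicates the cells covered by $\Omega_k$ but by no $\Omega_l$ with $l<k$. The $v_k$ are masks with disjoint supports. Since $H_Q$ is a nearest point in a union of subspaces, $\langle M_Q,B\rangle\le\|H_Q\|\|B\|$ for every $B\in\mathcal C_Q$. Take $B=(v_k\circ H)_Q$, sum over $Q$ and $k$, and use (5):
$$\langle M,(1-w^*)\circ H\rangle\le\sqrt m\,\|H\|\,\|(1-w^*)\circ H\|\le m\sqrt{8\theta}\,\|H\|^2.$$

Optimality of $H$ gives $\|H-A\|^2\le2\langle M-A,H-A\rangle$, and
$$M-A=w\circ w^*\circ(\Delta-\tilde\Delta)+w\circ w^*\circ E+(1-w^*)\circ M.$$
With $\tau=\|H-A\|$, it follows that
$$\tau^2\le2\theta\|\Delta\|\tau+2h(\|H\|+\|A\|)+2m\sqrt{8\theta}\,\|H\|^2.$$
Substitute $\|H\|\le\tau+2\|\Delta\|$. For small $c_0$, this gives $\tau^2\le C(\sqrt\theta\|\Delta\|^2+h^2/\sqrt\theta)$. Since $\log(1/c_0)\le1/\sqrt\theta$, we obtain (6).

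**Step 4: Contraction.** Suppose three quarters of the candidates lie within distance $\tau$ of $\Delta$. Each of them has median distance at most $2\tau$, so the selected candidate does too. It is therefore within $2\tau$ of one of them, and within $3\tau$ of $\Delta$. Lemma 2 and (6) now give
$$\|T_{t+1}-T\|^2\le C\nu\sqrt\theta\,\|T_t-T\|^2+\frac{C\nu^2\sigma^2D}{\theta n}.$$
Since $\nu\sqrt\theta=\sqrt{c_0}$, the first coefficient is at most $1/2$ for small $c_0$. Iterating proves (2). ∎

### A.3 Counting Connected Multisets of Cells

Consider multisets of cells, with sizes counted with multiplicity. Two cells are *adjacent* if they lie on a common fiber of $\mathcal F$. This defines connectedness and components. The *boundary* $\partial\gamma$ of a multiset $\gamma$ is the set of fibers of $\mathcal F$ that contain an odd number of its cells. Throughout this section, $s$ is a real number with $s\ge\sqrt d$.

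We begin in three dimensions.

**Lemma 3.** *There is an absolute constant $C_1\ge1$ with the following property. Let $B$ be a nonempty set of at most $3s^2$ fibers of $[d]^3$. There is a family $\mathcal G(B)$ of multisets with boundary $B$ such that:*

1. *every multiset with boundary $B$ and at most $s^2$ cells contains a member of $\mathcal G(B)$;*
2. *the sum $\sum_{g\in\mathcal G(B)}(C_1s)^{-|g|}$ is at most $e^{|B|}$, and is at most $1/s$ if $|B|=3$.*

*Proof.* View cells as triangles, and fibers as edges, of the complete tripartite graph on $3d$ vertices. A *piece* of size $q\le s^2$ is the multiset of triangles obtained by mapping a triangulated $(q+2)$-gon into this graph, subject to one condition. Some $j\ge3$ sides of the polygon are marked and map into $B$, and the other sides can be paired so that paired sides have the same image. Let $\mathcal G(B)$ consist of all sums of distinct pieces that have boundary $B$.

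For property 1, take a multiset as in the statement. At each edge, pair up the triangle sides lying on it, leaving one side unpaired exactly when the edge is in $B$. The pairing defines a graph on the triangles. Keep the components that contain an unpaired side.

The unpaired sides of a kept component are distinct edges, and they form its boundary. Every vertex has even degree in a boundary, so there are at least three of them. Gluing the component along a spanning tree produces a triangulated polygon, which shows that the component is a piece. The boundaries of the kept components partition $B$. Hence these pieces are distinct, and their sum lies in $\mathcal G(B)$.

For property 2, note that a piece is determined by a triangulation and the closed walk around the polygon. There are at most $4^q$ triangulations and $2^{q+2}$ markings. Let $A$ be the adjacency matrix of $B$, so that $\|A\|=\sqrt{2|B|}\le\sqrt6\,s$. Let $W$ be the symmetric matrix with independent uniform signs on the edges of the tripartite graph.

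For a fixed marking, multiply $q+2$ matrices around the polygon, using $A$ at marked sides and $W$ elsewhere. Every closed walk contributes a nonnegative amount to the expected trace, and every admissible walk contributes $1$. By (F1), the number of admissible walks is thus at most
$$\|A\|^j\,\mathbb E\|W\|_{\rm op}^{q+2-j}\le(2|B|)^{3/2}(Cs)^{q-1}.$$
So there are at most $C^q|B|^{3/2}s^{q-1}$ pieces of size $q$. For large $C_1$, the weights $(C_1s)^{-q}$ of all pieces sum to at most $|B|^{3/2}/(12s)$. The sum in property 2 is then at most $\exp(|B|^{3/2}/(12s))-1$, which gives both bounds. ∎

**Lemma 4.** *Let $m\ge3$, let $N\le s^{m-1}$, and let $O$ be a set of fibers of $[d]^m$. At most $d^m(Cs)^N$ connected multisets of $N$ cells of $[d]^m$ have boundary $O$.*

*Proof.* We describe a random guessing procedure that knows $N$ and $O$. It outputs any given such multiset $\gamma$ with probability at least $d^{-m}(Cs)^{-N}$, which proves the lemma.

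A *flat* is a copy of $[d]^3$ obtained by fixing $m-3$ coordinates. Each cell lies in $m'=\binom m3$ flats, one of each direction. Call a flat *heavy* if it contains more than $s^2$ cells of $\gamma$, and *light* otherwise.

*Start.* There are at most $N/s^2$ heavy flats in each direction. Guess them among at most $(m'd^m+1)^{m'N/s^2}\le C^N$ possibilities. Let $Z$ be the set of cells all of whose flats are heavy. For $m=3$, it is empty. For $m\ge4$, (F4) and $N/s^2\le s^{m-3}$ give
$$|Z|\le(N/s^2)^{m/(m-3)}\le Ns.$$
Guess the number $N_1$ of cells of $\gamma$ in $Z$. Then guess these cells, among at most $(2Ns)^{N_1}/N_1!\le e^N(2s)^{N_1}$ possibilities. If $N_1=0$, guess one cell of $\gamma$ instead. The start is correct with probability at least $d^{-m}C^{-N}s^{-N_1}$.

Let $\kappa$ denote the part of $\gamma$ revealed so far. Every remaining cell lies in a light flat, and $\partial(\gamma-\kappa)$ is determined by $O$ and $\kappa$. Repeat the following steps until $|\kappa|=N$. Members $g$ of $\mathcal G(B)$ are always drawn with probability proportional to $(C_1s)^{-|g|}$.

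*Closing step.* Suppose some light flat contains fibers of $\partial(\gamma-\kappa)$. Take the first such flat, and let $B$ be the set of these fibers. Then $|B|\le3s^2$. By Lemma 3, the remaining cells in the flat contain some $g\in\mathcal G(B)$. We draw it with probability at least $e^{-|B|}(C_1s)^{-|g|}$, and add it to $\kappa$.

*Growing step.* Otherwise, by connectedness, some remaining cell $u$ lies on a fiber that meets $\kappa$. Keep the fibers meeting $\kappa$ in a queue, entering each only once. Use fair coin flips to guess whether the first fiber still contains a remaining cell, and discard it if not. When such a fiber is found, guess the position of $u$ on it and a light flat through $u$. This succeeds with probability at least $1/(m'd)$.

The remaining cells in this flat have empty boundary within the flat. After $u$ is revealed, that boundary is a set $B$ of three fibers. We draw a correct $g\in\mathcal G(B)$ with probability at least $s(C_1s)^{-|g|}$. Since $d\le s^2$, this step reveals $|g|+1$ cells with probability at least $(C_1s)^{-|g|-1}/m'$, apart from the coin flips.

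*Total cost.* There are at most $(m+1)N$ coin flips and at most $N$ growing steps. It remains to bound the sum of $|B|$ over the closing steps. Consider a flat with $N'$ cells of $\gamma$. Its first closing step has $|B|\le3N'$. At each later one, $|B|$ is at most three times the number of its cells revealed since the previous one. The flat therefore contributes at most $6N'$, and all flats together contribute at most $6m'N$. Multiplying the probabilities proves the lemma. ∎

### A.4 Proof of Theorem 2

Scale so that $\sigma=1$. Constants may now depend on $\varepsilon,\beta,\eta$. Decreasing $\eta$ only strengthens the claim, so assume $\eta':=\eta/(m-1)\le\beta-1/2$. Put
$$s=d^{\beta-\eta'}\ge\sqrt d,\qquad L=s^{m-1},\qquad\ell=\lceil2(m^2+K)/\eta'\rceil,\qquad p=\frac{\varepsilon}{2m}.$$

**Step 1: Two priors.** Let $\pi_0$ give mass $1-p/2$ to $0$, and mass $p/(4\ell)$ to each of $\pm1/\ell,\dots,\pm\ell/\ell$. Let $\phi_0,\dots,\phi_\ell$ be the Lagrange polynomials for the nodes $0,1/\ell,\dots,1$. Define
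$$\pi_1=\pi_0+(1-p)\Big(\delta_a-\sum_{j=0}^\ell\phi_j(a)\delta_{j/\ell}\Big).$$
As $a\to0$, we have $\phi_0(a)\to1$ and $\phi_j(a)\to0$ for $j\ge1$. So $\pi_1$ is a probability measure for a sufficiently small $a\in(0,1/\ell)$, which we fix independently of $d$. Then $\pi_1(\{a\})=1-p$. The two priors have the same moments up to order $\ell$, and their odd moments up to that order vanish.

**Step 2: The two distributions.** Under $\mathbb P_b$, draw $\xi_f\sim\pi_b$ independently for $f\in\mathcal F$, independently of $E$. Set
$$Y=X+E,\qquad X_u=\lambda\prod_{f\ni u}\xi_f,\qquad\lambda=a^{-m}d^{-\beta/2}.$$
Let $\Omega=\{f:\xi_f\ne0\}$ under $\mathbb P_0$, and $\Omega=\{f:\xi_f\ne a\}$ under $\mathbb P_1$. Off these fibers, $X$ equals $0$ or $d^{-\beta/2}$, respectively. Hence $S=X-T$ has the form required in (1).

In any slice, the fraction of cells covered by $\Omega_k$ is an average of at least $d^{K-2}$ independent Bernoulli variables of mean at most $p$. Hoeffding's inequality and a union bound give Assumption 2 with probability $1-o(1)$.

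**Step 3: A dual certificate.** Identify multi-indices with multisets of cells, and put $\mu_b(\alpha)=\mathbb E_bX^\alpha$. Both $\mu_0$ and $\mu_1$ are multiplicative over components. Define
$$\omega(\kappa)=\prod_{\gamma\text{ a component of }\kappa}\big(\mu_1(\gamma)-\mu_0(\gamma)\big).$$
Let $\mathcal A_\kappa$ be the event that $\xi_f=0$ for every fiber $f$ meeting $\kappa$. Then $\mathbb P_0(\mathcal A_\kappa)\ge2^{-m|\kappa|}$. With $\mathrm{He}_\kappa$ denoting products of monic Hermite polynomials, set
$$\Psi=\sum_{0<|\kappa|\le L}\omega(\kappa)\,\frac{\mathbf 1_{\mathcal A_\kappa}}{\mathbb P_0(\mathcal A_\kappa)}\,\frac{\mathrm{He}_\kappa(E)}{\kappa!}.$$

The polynomials $\mathrm{He}_\kappa(E)$ are orthogonal with squared norms $\kappa!$, and $\mathrm{He}_\alpha(X+E)=\sum_{\kappa\le\alpha}\binom\alpha\kappa X^{\alpha-\kappa}\mathrm{He}_\kappa(E)$. So for $|\alpha|\le L$,
$$\mathbb E_0[\Psi\,\mathrm{He}_\alpha(Y)]=\sum_{0\ne\kappa\le\alpha}\binom\alpha\kappa\omega(\kappa)\,\mathbb E_0[X^{\alpha-\kappa}\mid\mathcal A_\kappa].$$
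On $\mathcal A_\kappa$, the tensor $X$ vanishes on every fiber that meets $\kappa$. A term is therefore zero unless $\kappa$ is a union of components of $\alpha$, in which case it equals $\omega(\kappa)\mu_0(\alpha-\kappa)$.

Now expand $\mu_1(\alpha)=\prod_\gamma\big(\mu_0(\gamma)+\omega(\gamma)\big)$ over the components of $\alpha$. This shows that the sum equals $\mu_1(\alpha)-\mu_0(\alpha)$. Since $\mathbb E_b\mathrm{He}_\alpha(Y)=\mu_b(\alpha)$, linearity gives
$$\mathbb E_0[\Psi F(Y)]=\mathbb E_1F(Y)-\mathbb E_0F(Y)\qquad\text{whenever }\deg F\le L.$$
Also $\mathbb E_0\Psi=0$. By Cauchy–Schwarz, (3) follows once we show $\mathbb E_0\Psi^2=O(d^{-2})$.

**Step 4: The norm of the certificate.** Orthogonality gives
$$\mathbb E_0\Psi^2\le\sum_{0<|\kappa|\le L}\omega(\kappa)^22^{m|\kappa|}\le e^\Lambda-1,\qquad\Lambda=\sum_{\substack{\gamma\text{ connected}\\0<|\gamma|\le L}}\omega(\gamma)^22^{m|\gamma|}.$$
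Let $\gamma$ be connected with $N$ cells, of which $N_f$ lie on the fiber $f$. Then $\mu_b(\gamma)=\lambda^N\prod_f\mathbb E_{\pi_b}\xi^{N_f}$, so $|\omega(\gamma)|\le2\lambda^N$.

Suppose $\omega(\gamma)\ne0$. By Step 1, some $N_f$ exceeds $\ell$, and every odd $N_f$ exceeds $\ell$. Hence $N>\ell$ and $|\partial\gamma|\le mN/\ell$.

The last $K-m$ coordinates are constant on $\gamma$, which gives $d^{K-m}$ choices. For $d>m$, there are then at most $(md^{m-1}+1)^{mN/\ell}\le d^{m^2N/\ell}$ choices of $\partial\gamma$. Lemma 4 yields
$$\Lambda\le4d^K\sum_{N>\ell}\big(C\lambda^2s\,d^{m^2/\ell}\big)^N\le4d^K\sum_{N>\ell}\big(Cd^{-\eta'/2}\big)^N=O(d^{-2}),$$
because $m^2/\ell\le\eta'/2$ and $\ell\eta'/2\ge K+2$. ∎

### A.5 Proof of Theorem 3

Use Steps 1 and 2 of Appendix A.4 with only mode-1 fibers and with $\ell=\lceil K/(\beta-1)\rceil$. The $D/d$ fiber sums, divided by $\sqrt d$, are independent and form a sufficient statistic. Each is distributed as $t\xi+\mathcal N(0,1)$, where $t=a^{-1}d^{(1-\beta)/2}\to0$.

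Let $q_b$ be the density of one normalized sum, and let $\varphi$ be the standard Gaussian density. Since $q_0\ge\varphi/2$, the Hermite expansion gives
$$\chi^2(q_1\|q_0)\le2\int\frac{(q_1-q_0)^2}{\varphi}=2\sum_{j>\ell}\frac{t^{2j}}{j!}\big(\mathbb E_{\pi_1}\xi^j-\mathbb E_{\pi_0}\xi^j\big)^2=O(d^{-K}).$$
Hence $\chi^2(\mathbb P_1\|\mathbb P_0)\le(1+O(d^{-K}))^{D/d}-1\to0$, and the total variation distance tends to zero. ∎
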